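\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dHa}{\dd\Ha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{examp}[thm]{Example}

\title{Recovering geometry optimization from branched transport}
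\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lohmann, Schmitzer and Wirth expressed branched transport as an optimization over street networks, in which the maintenance cost of a street is a Legendre transform of the transportation cost.
We ask whether this transform can be inverted for entire networks: do branched transport costs determine the price of the cheapest network with prescribed travel times?
We show that they do, up to a factor $1+\eta$ in the travel times and a factor in the price that depends only on $\eta$ and the dimension.
This holds for every concave cost and arbitrarily many constraints, and neither factor can be removed.
The reason is that street networks can be averaged: every convex combination of urban metrics is, up to the factor $1+\eta$, bounded below at all pairs of points by the metric of one network of comparable maintenance cost.
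Minimax formulas for Wasserstein-$p$ and worst-case urban planning follow.
\end{abstract}

\tableofcontents

\section{Introduction}

Branched transport \cite{Gil67,Xia03,MSM03,BCM09} and urban planning \cite{BB05,BPSS09} look at a transportation network from two sides.
In \emph{branched transport} the unknown is the traffic, and a mass $m$ moving together costs $\tau(m)$ per distance, with $\tau$ concave.
In \emph{urban planning} the unknown is a system of streets, and the cost of maintaining it is weighed against the travel times it offers.
Extending \cite{BW16}, Lohmann, Schmitzer and Wirth \cite{LSW22a} proved that the two problems have the same value if a street with friction $b$ costs $\varepsilon(b)$ per length, where
\begin{equation}\label{eq:legendre}
\tau(m)=\inf_{b\geq0}\big(bm+\varepsilon(b)\big)\quad\text{for }m>0,\qquad\qquad
\varepsilon(b)=\sup_{m\geq0}\big(\tau(m)-bm\big).
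\end{equation}

Their result lifts the first of these identities from one street to whole networks.
Indeed, let $\J(\pi)$ be the branched transport cost of a transport plan $\pi$, and let $\M(D)$ be the least maintenance cost of a network in which the trip from $x$ to $y$ takes at most $D(x,y)$, for all $x,y$.
Sorting the networks by their travel times gives $\J(\pi)=\inf_D(\int D\dd\pi+\M(D))$.
This article is about the second identity. Is it true that
\begin{equation}\label{eq:question}
\M(D)=\sup_\pi\Big(\J(\pi)-\int D\dd\pi\Big)\;?
\end{equation}
In other words, if a table of travel times is expensive to realize, is there always a single branched transport problem that certifies this?

The right-hand side is convex in $D$, so the question comes down to whether street networks can be averaged.
The obvious attempts fail.
Superposing networks costs the sum of their maintenance costs instead of the mean.
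Averaging their friction coefficients gives an inequality in the wrong direction, since travel times are concave in the friction; if travel off the streets is forbidden, it turns two disjoint networks into the empty one.
We will show that an average nevertheless exists if one gives up a factor $1+\eta$ in the travel times and a constant factor in the maintenance cost.
Formula \eqref{eq:question} then holds with the same two losses, and it is false if either is omitted.

We are not aware of earlier work on \eqref{eq:question}.
The duality results in \cite{LSW22b} concern a fixed set of streets, whereas here the difficulty is that the set varies.
The closest results come from buy-at-bulk network design on graphs.
There, linear relaxations are known to be tight up to a constant for the \emph{total} cost if there is a single sink \cite{Twr02} or if $\tau(m)=\min(m,1)$ \cite{KGR02}.
For edge-dependent costs the gap is logarithmic in the number of demands \cite{GH26}.
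A separate distance bound for each pair has been treated, again for edge-dependent costs, with factors that grow with the size of the instance \cite{Mar98,HHZ21,GKL24}.
Constant factors for individual distances are known for streets of one quality, in comparison with a minimum spanning tree: see \cite{KRY95} for one source, \cite{NS07,BLW19} for Euclidean spanners, and \cite{Jon90,AS12} for the continuous counterpart.
Our estimate holds for each pair of points separately, for any number of street qualities, and for infinite networks.

The rest of the introduction fixes the two models and states the results.
Section~\ref{sec:avg} constructs the average of street networks.
Section~\ref{sec:inv} deduces the inversion formula and its consequences, and it ends with two examples showing that both losses occur.

\subsection{Branched transport with prescribed destinations}

Everything takes place in the cube $\Cu=[-1,1]^n$.
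We use the variant of branched transport in which each particle has a given destination, known as the Gilbert, mailing or who-goes-where problem \cite{Gil67,BCM09}.

\begin{defin}[Transportation cost, demand, branched transport cost]
A \textbf{transportation cost} is a concave, non-decreasing $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau\not\equiv0$.
A \textbf{demand} is a finite sum $\pi=\sum_pm_p\delta_{(x_p,y_p)}$ with $m_p>0$ and distinct pairs $(x_p,y_p)\in\Cu\times\Cu$.
Its \textbf{branched transport cost} is
\[
\J(\pi)=\inf\int_\Cu\tau\Big(\sum_pm_p1_{\gamma_p}\Big)\dHa,
\]
where $\gamma_p$ ranges over the images of Lipschitz paths in $\Cu$ from $x_p$ to $y_p$.
\end{defin}

Straight segments show that $\J(\pi)<\infty$. By concavity, $\J(s\pi)\leq\max(1,s)\J(\pi)$ for $s\geq0$.

\subsection{Urban planning with prescribed travel times}

Let $a\in(0,\infty]$ be the friction away from all streets. We use the convention $\infty\cdot0=0$.

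\begin{defin}[Street network, urban metric]
A \textbf{street network} $(S,b)$ consists of a countably $1$-rectifiable Borel set $S\subset\Cu$ and a Borel function $b:S\to[0,\infty)$ with $b\leq a$.
We put $b=a$ on $\Cu\setminus S$ and $S_\lambda=\{b\leq\lambda\}$ for $\lambda\in[0,a)$.
The \textbf{urban metric} is
\[
d_{S,b}(x,y)=\inf\int_\gamma b\dHa,
\]
where $\gamma$ ranges over the images of Lipschitz paths in $\Cu$ from $x$ to $y$.
\end{defin}

In \cite{LSW22a} the function $b$ is also required to be lower semi-continuous on $S$.
This property is already lost when two networks are superposed, so we do not impose it. We will say when our networks have it.

\begin{defin}[Maintenance cost]
Given a transportation cost $\tau$, let $a=\lim_{m\searrow0}\tau(m)/m$ and define $\varepsilon$ by \eqref{eq:legendre}.
The \textbf{maintenance cost} of a street network is $M[S,b]=\int_S\varepsilon(b)\dHa$.
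\end{defin}

The function $\varepsilon$ is non-increasing, lower semi-continuous and positive on $[0,a)$.
For probability measures $\mu_\pm$ on $\Cu$, let $\mathcal B(\mu_+,\mu_-)$ be the least branched transport cost of a mass flux from $\mu_+$ to $\mu_-$.
Then \cite[Thm.\,1.3.4]{LSW22a} states that
\begin{equation}\label{eq:LSW}
\mathcal B(\mu_+,\mu_-)=\inf_{S,b}\Big(\inf_\pi\int d_{S,b}\dd\pi+M[S,b]\Big),
\end{equation}
where $\pi$ has marginals $\mu_\pm$ and $b$ is lower semi-continuous on $S$.
We now turn the travel times from a part of the objective into constraints.

\begin{defin}[Requirement, design cost]
A \textbf{requirement} is a function $D:\Pi\to[0,\infty)$ on an arbitrary set $\Pi$ of demands.
Its \textbf{design cost} and its \textbf{dual design cost} are
\begin{align*}
\M(D)&=\inf\Big\{M[S,b]\,\Big|\,\int d_{S,b}\dd\pi\leq D(\pi)\text{ for all }\pi\in\Pi\Big\},\\
\M^*(D)&=\sup\Big\{\J\Big(\sum_{\pi\in P}m_\pi\pi\Big)-\sum_{\pi\in P}m_\pi D(\pi)\,\Big|\,P\subset\Pi\text{ finite},\ m_\pi\geq0\Big\}.
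\end{align*}
\end{defin}

The main example is a table of travel times, for which $\Pi$ consists of Dirac masses $\delta_{(x,y)}$.
In this case $\M(D)$ and $\M^*(D)$ are the two sides of \eqref{eq:question}.

\subsection{Summary of results}

We prove
\begin{itemize}
\item that street networks can be averaged (Theorem~\ref{thm:avg}), and
\item that the design cost can be recovered from branched transport (Theorem~\ref{thm:inv}).
\end{itemize}
The first statement involves no cost function. It only needs the following condition from \cite{LSW22a}, which holds whenever $M[S,b]<\infty$.

\begin{assump}\label{ass}
The network satisfies $\Ha(S_\lambda)<\infty$ for all $\lambda\in[0,a)$.
\end{assump}

\begin{thm}[Averaging of street networks]\label{thm:avg}
For every $\eta>0$ there is a constant $C=C(n,\eta)$ with the following property.
Let $a\in(0,\infty]$, let $(S^1,b^1),\ldots,(S^N,b^N)$ satisfy Assumption~\ref{ass}, and let $t_i>0$ with $\sum_it_i=1$.
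Then there is a street network $(S,b)$ with
\begin{align*}
d_{S,b}(x,y)&\leq(1+\eta)\sum_it_i\,d_{S^i,b^i}(x,y)&&\text{for all }x,y\in\Cu,\\
\Ha(S_\lambda)&\leq C\sum_it_i\,\Ha(S^i_\lambda)&&\text{for all }\lambda\in[0,a).
\end{align*}
\end{thm}

By the layer cake formula, this one network satisfies $M[S,b]\leq C\sum_it_iM[S^i,b^i]$ for all transportation costs with the given value of $a$.

\begin{thm}[Design cost as conjugate of branched transport]\label{thm:inv}
For every transportation cost, every requirement $D:\Pi\to[0,\infty)$ and every $\eta>0$ we have
\[
\M^*(D)\leq\M(D)\qquad\text{and}\qquad\M\big((1+\eta)D\big)\leq C(n,\eta)\,\M^*(D).
\]
If $\M^*(D)<\infty$, then some network with $M[S,b]\leq C(n,\eta)\M^*(D)$ meets the requirement $(1+\eta)D$.
If moreover no demand in $\Pi$ charges $\{0<|x-y|<R_0\}$ for some $R_0>0$, then $b$ can be chosen lower semi-continuous on $\Cu$.
\end{thm}

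Already for $n=2$, the factor $1+\eta$ cannot be replaced by $1$, however large $C$ is (Example~\ref{ex:eta}).
Likewise, $C$ cannot be replaced by $1$, however large $\eta$ is (Example~\ref{ex:C}).
For $\tau(m)=m^\alpha$ with $\alpha\in(0,1)$ the function $\varepsilon$ is homogeneous, so rescaling $b$ shows that $\M$ and $\M^*$ are comparable up to a factor depending on $n$ and $\alpha$.
Since $\M^*$ only sees finite subsets of $\Pi$, the theorem also contains a finiteness principle: if every finite part of $D$ can be met with budget $B$, then all of $(1+\eta)D$ can be met with budget $CB$.

Formula \eqref{eq:LSW} relies on the objective being linear in the travel times for fixed $\pi$.
Theorem~\ref{thm:inv} extends it, up to a constant, to suprema of such objectives. Put $C_n=2+C(n,1)$.

\begin{corr}[Minimax formula]\label{cor:minimax}
For every non-empty convex set $\Pi$ of demands,
\[
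\sup_{\pi\in\Pi}\J(\pi)\leq\inf_{S,b}\sup_{\pi\in\Pi}\Big(\int d_{S,b}\dd\pi+M[S,b]\Big)\leq C_n\sup_{\pi\in\Pi}\J(\pi).
\]
\end{corr}

Thus having to build the streets before the demand is known raises the worst-case cost by at most a dimensional factor.

\begin{corr}[Urban planning with the Wasserstein-$p$ distance]\label{cor:Wp}
Let $\mu_\pm$ be finitely supported probability measures on $\Cu$, and let $p,p'\in[1,\infty]$ be conjugate exponents.
With $\pi$ ranging over the transport plans between $\mu_+$ and $\mu_-$, set
$J_p=\inf_\pi\sup\{\J(w\pi)\,|\,w\geq0,\ \|w\|_{L^{p'}(\pi)}\leq1\}$. Then
\[
J_p\leq\inf_{S,b}\Big(\inf_\pi\|d_{S,b}\|_{L^p(\pi)}+M[S,b]\Big)\leq C_nJ_p.
\]
\end{corr}

\begin{corr}[One network for all measures]\label{cor:irr}
Let $K\subset\Cu$ be non-empty and compact, and let $o\in\Cu\setminus K$.
Then $\mathcal B(\delta_o,\mu)<\infty$ for every probability measure $\mu$ on $K$ if and only if there is a network with lower semi-continuous $b$ such that $M[S,b]<\infty$ and $\sup_{x\in K}d_{S,b}(o,x)<\infty$.
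\end{corr}

The last statement resembles the equivalence between measures and chaining schemes in the theory of majorizing measures \cite{Tal87}, although that theory is not used here.

\subsection{General notation and definitions}

We identify paths with their images. The following conventions apply throughout.
\begin{itemize}
\item $B(z,r)$ is the closed ball with centre $z\in\Cu$ and radius $r$. A number is \emph{dyadic} if it lies in $2^{\mathbb Z}$. The distance to the empty set is $\infty$.
\item An \emph{arc} is an injective Lipschitz path $\gamma:[0,\ell]\to\Cu$ parameterized by arc length. For $x\neq y$ it suffices to use arcs in the definition of $d_{S,b}(x,y)$.
\item Given weights $t_1,\ldots,t_N>0$ with sum $1$, we write $\E f^i=\sum_it_if^i$, and $\Pb[\,\cdot\,]$ is the total weight of the indices $i$ with the stated property.
\item A \emph{continuum} is a non-empty compact connected subset of $\Cu$. A \emph{family} $\K$ is a countable collection of continua, in which one-point members are ignored. Its length is $|\K|=\sum_{K\in\K}\Ha(K)$.
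\item For $R\geq0$, the set $\K[R]$ is the union of the members of $\K$ with diameter at least $R$. If $|\K|<\infty$ and $R>0$, there are at most $|\K|/R$ such members, so $\K[R]$ is compact.
\end{itemize}
We use four known facts. For the first three see \cite[Ch.\,3]{Fal86}, \cite{AO17} and \cite[\S\,3]{DT02}.
\begin{itemize}
\item[(F1)] If $K$ is a continuum, $z\in K$ and $K\not\subset B(z,r)$, then $\Ha(K\cap B(z,r))\geq r$.
\item[(F2)] A continuum $K$ with $\Ha(K)<\infty$ is the image of a Lipschitz path of length at most $2\Ha(K)$. Hence each finite subset of $K$ has a spanning tree of segments with total length at most $2\Ha(K)$.
\item[(F3)] (Blaschke, Go\l\k{a}b.) The continua form a compact space in the Hausdorff distance. The measure $\Ha$ is lower semi-continuous along Hausdorff convergent sequences of compact sets with a bounded number of components. In particular, an increasing union of continua has the same $\Ha$-measure as its closure.
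\item[(F4)] (Light spanners, \cite{NS07}, \cite[Thm.\,1]{BLW19}.) Let $\delta>0$. On every finite $X\subset\R^n$ there is a graph with straight edges that joins any $u,v\in X$ by a path of length at most $(1+\delta)|u-v|$, and whose total length is at most $C_0(n,\delta)$ times that of a minimum spanning tree of $X$.
\end{itemize}

\section{Averaging of street networks}\label{sec:avg}

This section proves Theorem~\ref{thm:avg}. Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:delta}
q^3(1+1548\,\delta)\leq1+\eta,\qquad\text{where }q=1+\delta.
\end{equation}
In Section~\ref{sub:fam} we replace the streets of a given quality by a family of continua, in such a way that a traveller has to leave the streets only at the two ends of a trip.
In Section~\ref{sub:one} we average such families: we find one family that comes close to every place which is served with probability at least $\theta$.
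Section~\ref{sub:hier} applies this to all qualities, and Section~\ref{sub:route} estimates the resulting travel times.

\subsection{Operations on families of continua}\label{sub:fam}

A family of finite length can be listed as a sequence of continua with non-increasing diameters, padded with points if it is finite.
By (F3), the set $\mathfrak F$ of all sequences of continua with non-increasing diameters is compact and metrizable under termwise Hausdorff convergence.

\begin{lem}[Limits of families]\label{lem:limit}
Let $\K_j\to\K$ in $\mathfrak F$ with $\sup_j|\K_j|<\infty$, and let $0<R'<R$.
Then $|\K|\leq\liminf_j|\K_j|$.
Every accumulation point of a sequence $z_j\in\K_j[R]$ lies in $\K[R]$, and every point of $\K[R]$ is a limit of points $z_j\in\K_j[R']$.
\end{lem}
\begin{proof}
The first claim follows from (F3) and Fatou's lemma.
The others follow from the continuity of the diameter, because only the first $\sup_j|\K_j|/R$ members can contribute to $\K_j[R]$.
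\end{proof}

Call two continua $K,K'$ \emph{$A$-adjacent} if $\dist(K,K')\leq A\min(\diam K,\diam K')$.

\begin{lem}[Joining]\label{lem:join}
Let $|\K|<\infty$ and $A>0$. There is a family $\K'$ with $|\K'|\leq(1+A)|\K|$ such that, for each connected component of the $A$-adjacency graph on $\K$, all its continua lie in one member of $\K'$.
\end{lem}
\begin{proof}
Choose a rooted spanning tree in each component.
Join every $K$ other than the root to its parent by a segment of length at most $A\diam K\leq A\Ha(K)$.
For each component this gives an increasing union of continua, and by (F3) we may take its closure.
\end{proof}

The next lemma is the continuous form of (F4); compare \cite{Jon90,AS12}.

\begin{lem}[Shortcuts]\label{lem:short}
Every continuum $K$ with $\Ha(K)<\infty$ lies in a continuum $\hat K$ with $\Ha(\hat K)\leq2C_0\Ha(K)$ in which any $u,v\in K$ are joined by a path of length at most $q|u-v|$.
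\end{lem}
\begin{proof}
Apply (F4) to finite subsets of $K$ that converge to $K$.
By (F2) the graphs have length at most $2C_0\Ha(K)$.
Let $\hat K$ be the Hausdorff limit of a subsequence.
The length bound follows from (F3), and the paths from the Arzel\`a--Ascoli theorem.
\end{proof}

For an arc $\gamma:[0,\ell]\to\Cu$ and a compact set $Y$ define the \emph{access length}
\[
g(\gamma,Y)=\begin{cases}\ell&\text{if }\gamma\cap Y=\emptyset,\\ s+(\ell-s')&\text{if $s$ and $s'$ are the first and last time at which $\gamma$ is in $Y$.}\end{cases}
\]
In the second case $\gamma(s)$ and $\gamma(s')$ are called the \emph{hitting points}.
The access length does not increase when $Y$ grows.

\begin{lem}[Filling gaps]\label{lem:gap}
Let $E\subset\Cu$ be a Borel set with $\Ha(E)<\infty$.
There is a family $\mathcal G$ with $|\mathcal G|\leq\frac q\delta\Ha(E)$ such that every arc $\gamma$ whose endpoints have distance $R>0$ satisfies
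\[
g(\gamma,\mathcal G[R/2])\leq q\,\Ha(\gamma\setminus E).
\]
\end{lem}
\begin{proof}
Let $\mathcal A_j$ consist of the finite, possibly empty, unions of continua that have finite length and diameter at least $2^{-j}$. Put
\[
\Phi(T)=\tfrac q\delta\Ha(T\cap E)-\Ha(T).
\]
Start with $T_{j_0}=\emptyset$, where $2^{-j_0}>\diam\Cu$. For $j>j_0$ let $T_j$ maximize $\Phi$ among the $T\in\mathcal A_j$ that contain $T_{j-1}$.

A maximizer exists. Indeed, $T_{j-1}$ is a competitor and $\Phi(T_{j-1})\geq0$ by induction.
Competitors with $\Phi\geq0$ have length at most $\frac q\delta\Ha(E)$, and hence a bounded number of components.
Along a suitable maximizing sequence these components converge, and the limit is a competitor.
The first term of $\Phi$ is upper semi-continuous because $\Ha(\,\cdot\cap E)$ is a finite measure, and the second by (F3).

Each component of each $T_j$ starts an increasing sequence of components of $T_j,T_{j+1},\ldots$.
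The unions of these sequences are pairwise equal or disjoint. Let $\mathcal G$ consist of the closures of the distinct ones.
Then $|\mathcal G|\leq\frac q\delta\Ha(E)$ by (F3), and $T_j\subset\mathcal G[2^{-j}]$.

Given $\gamma$, choose $j$ with $R/2<2^{-j}\leq R$.
Let $\Gamma=\gamma$ if $\gamma$ misses $T_j$. Otherwise let $\Gamma$ be the part of $\gamma$ strictly before the first and strictly after the last hitting point.
In both cases $\Gamma\cap T_j=\emptyset$ and $T_j\cup\Gamma\in\mathcal A_j$.
Maximality gives $\Ha(\Gamma\cap E)\leq\frac\delta q\Ha(\Gamma)$, so
\[
g(\gamma,\mathcal G[R/2])\leq g(\gamma,T_j)=\Ha(\Gamma)\leq q\,\Ha(\Gamma\setminus E).\qedhere
\]
\end{proof}

\subsection{Averaging streets of a single quality}\label{sub:one}

Let $\K^1,\ldots,\K^N$ be families with $L=\E|\K^i|<\infty$, and let $\theta\in(0,1]$.
Our goal here is the following statement.

\begin{prop}[Frequently served places]\label{prop:serve}
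There is a family $\K$ with $|\K|\leq72L/\theta^2$ such that for all $z\in\Cu$, $R>0$ and $0\leq r\leq R/16$,
\[
\Pb\big[\dist(z,\K^i[R])\leq r\big]\geq\theta\qquad\Longrightarrow\qquad\dist(z,\K[R/2])\leq8r.
\]
\end{prop}

We first treat finitely many points and $r=0$.
The proof is the primal-dual method for Steiner forests \cite{AKR95,GW95}, with a lifetime attached to each terminal in the spirit of \cite{KLS05}.
We give the details because our connectivity requirement differs from the ones in these references.

\begin{lem}[Finitely many terminals]\label{lem:GW}
Let $X\subset\Cu$ be finite, and let $R_x>0$ satisfy $\Pb[x\in\K^i[R_x]]\geq\theta$ for each $x\in X$.
Then there is a family $\K$ with $|\K|\leq4L/\theta$ and $x\in\K[R_x]$ for all $x\in X$.
\end{lem}
\begin{proof}
We may assume that the $\K^i$ are finite.
Let $V$ consist of $X$ and, for each member of each $\K^i$, two points that realize its diameter.
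We work in the complete graph on $V$ with Euclidean edge lengths $|e|$, and $\partial U$ denotes the set of edges leaving $U\subset V$.
Call $U$ \emph{active} if $\diam U<R_x$ for some $x\in U\cap X$.
The set $V$ is inactive, and unions of inactive sets are inactive.

Suppose that numbers $y_U\geq0$, indexed by the active sets, satisfy
\begin{equation}\label{eq:pack}
\sum_{U:\,e\in\partial U}y_U\leq|e|\qquad\text{for every edge }e.
\end{equation}
Let $F^i$ be the union of the trees that (F2) provides for the sets $V\cap K$ with $K\in\K^i$.
If $U$ is active because of $x$, and $x\in\K^i[R_x]$, then $F^i$ meets $\partial U$. Therefore
\begin{equation}\label{eq:weak}
\theta\sum_Uy_U\leq\E\sum_{e\in F^i}|e|\leq2L.
\end{equation}

Now start with the empty forest and $y=0$.
As long as the forest has active components, raise their values $y_U$ at the same rate until \eqref{eq:pack} is an equality for an edge leaving one of them, and add one such edge.
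Afterwards go through the edges in reverse order, and delete an edge whenever this creates no active component.
The final forest $F$ has no active component, so its components form a family $\K$ with $x\in\K[R_x]$ for all $x\in X$.
Its total edge length is $\sum_Uy_U\,\#(F\cap\partial U)$.
By \eqref{eq:weak} it suffices to show that, at each stage of the growth, the average of $\#(F\cap\partial U)$ over the active components $U$ is at most $2$.

Let $F_0$ be the forest at such a stage, and let $W$ be a component of the forest $F_0\cup F$. It is inactive.
Contracting the components of $F_0$ turns $W$ into a tree, in which the node $U$ has degree $\#(F\cap\partial U)$.
We may assume that this tree has at least two nodes.
Let $U$ be an inactive leaf and $e$ its edge.
When $e$ was examined, all edges of $F_0\cup F$ were present and $e$ was kept.
Hence $(F_0\cup F)\setminus\{e\}$ has an active component, which can only be $W\setminus U$.
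Since $W$ is inactive, it follows that $\diam(W\setminus U)<\diam W$.
So $U$ contains one of two fixed points that realize $\diam W$, and there are at most two inactive leaves.
The sum of $\deg U-2$ over all nodes is $-2$, and the inactive nodes contribute at least $-2$.
The active nodes therefore contribute at most $0$, as required.
\end{proof}

For $r>0$ the obstacle is that one piece of a long continuum may serve places at many different scales $r$, so it cannot be asked to pay for all of them.
We avoid this by using two probability thresholds.

\begin{proof}[Proof of Proposition~\ref{prop:serve}]
For a ball $B=B(x,r)$ of dyadic radius, let $\sigma^i(B)$ be the largest diameter of a member of $\K^i$ that meets $B$, or $0$ if there is none.
Call $B$ \emph{popular} if $\Pb[\sigma^i(B)\geq8r]\geq\theta$.
In this case let $R(B)$ be the largest number with $\Pb[\sigma^i(B)\geq R(B)]\geq\theta/2$. Then
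\begin{equation}\label{eq:window}
R(B)\geq8r\qquad\text{and}\qquad\Pb\big[8r\leq\sigma^i(B)\leq R(B)\big]\geq\theta/2.
\end{equation}

\underline{Selection of balls.}
We say that a popular ball $B'$ with centre $x'$ \emph{blocks} $B(x,r)$ if $|x-x'|\leq4r$ and $R(B')\geq8r$.
Fix $j\in\mathbb N$ and go through the dyadic radii $r\geq2^{-j}$ in increasing order.
For each of them, keep selecting popular balls of radius $r$ that are not blocked by an already selected ball, as long as there are any.
Selected balls of radius $r$ have centres more than $4r$ apart, and $8r\leq\diam\Cu$. So the process is finite.
At its end, every popular ball of radius at least $2^{-j}$ is blocked by a selected one, possibly by itself.

\underline{Sum of the radii.}
Fix $i$. To each selected $B=B(x,r)$ with $8r\leq\sigma^i(B)\leq R(B)$ assign a member $K\in\K^i$ that meets $B$ and has diameter $\sigma^i(B)$.
By (F1) we have $\Ha(K\cap B(x,2r))\geq r$.
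Suppose that the same $K$ is assigned to an earlier ball $B'=B(x',r')$.
Then $R(B')\geq\diam K\geq8r$. As $B'$ does not block $B$, we get $|x-x'|>4r$, so $B(x,2r)$ and $B(x',2r')$ are disjoint.
Hence the radii of the balls considered for this $i$ add up to at most $|\K^i|$.
Averaging over $i$ and using \eqref{eq:window}, we find that all selected radii add up to at most $2L/\theta$.

\underline{Construction of $\K$.}
For each $i$ and each selected $B$ with $\sigma^i(B)\geq R(B)$, attach the centre of $B$ by a segment inside $B$ to a member of $\K^i$ of diameter at least $R(B)$.
The enlarged families have mean length at most $3L/\theta$.
Apply Lemma~\ref{lem:GW} to them, with $\theta/2$ in place of $\theta$ and the selected centres as terminals; here $R_x$ is the largest $R(B)$ among the selected balls centred at $x$.
We obtain a family $\K_j$ with $|\K_j|\leq24L/\theta^2$ and
\[
\dist(z,\K_j[8r])\leq4r\qquad\text{for every popular }B(z,r)\text{ with }r\geq2^{-j}.
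\]
By Lemma~\ref{lem:limit}, a subsequential limit $\K_\infty$ obeys the same length bound and has this property for all popular balls.
Let $\K$ arise from $\K_\infty$ by Lemma~\ref{lem:join} with $A=2$. Then $|\K|\leq72L/\theta^2$.

Finally, let $z,R,r$ satisfy the hypothesis of the implication.
For each dyadic $\rho\in[r,R/8]$ the ball $B(z,\rho)$ is popular, so some $K_\rho\in\K_\infty$ has $\diam K_\rho\geq8\rho$ and $\dist(z,K_\rho)\leq4\rho$.
Since $\dist(K_\rho,K_{2\rho})\leq12\rho$, consecutive ones are $2$-adjacent, and all of them lie in one $K\in\K$.
The largest $\rho$ exceeds $R/16$, whence $\diam K\geq R/2$.
The infimum of the $\rho$ is at most $2r$, whence $\dist(z,K)\leq8r$.
\end{proof}

\subsection{Construction of the averaged network}\label{sub:hier}

We discretize the friction.
If $a=\infty$, let $\I=\mathbb Z$ and $\lambda_k=q^k$. If $a<\infty$, let $\I=\{-1,-2,\ldots\}$ and $\lambda_k=aq^k$.
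The indices $k\in\I$ are called \emph{levels}; low levels correspond to fast streets.

\begin{defin}[Hierarchy]
A \textbf{hierarchy} is a sequence $\T=(\T_k)_{k\in\I}$ of families of finite length with $\T_{k-1}[R]\subset\T_k[R]$ for all $k\in\I$ and $R>0$.
For each $R\geq0$ it induces the street network
\[
S_{\T,R}=\bigcup_k\T_k[R],\qquad b_{\T,R}(z)=\inf\{\lambda_k\,|\,z\in\T_k[R]\}.
\]
We write $d_\T(x,y)$ for the urban distance between $x$ and $y$ in this network with $R=|x-y|/4$.
\end{defin}

The set $S_{\T,R}$ is countably $1$-rectifiable by (F2). For $\lambda\in(0,a)$ we have
\begin{equation}\label{eq:sublevel}
\{b_{\T,R}\leq\lambda\}=\T_k[R],\qquad\text{where $k$ is the largest level with }\lambda_k\leq\lambda.
\end{equation}
In particular, $b_{\T,R}$ is lower semi-continuous on $\Cu$ if $R>0$.
Since $b_{\T,R}$ is non-decreasing in $R$, the urban metric of $(S_{\T,R},b_{\T,R})$ is at most $d_\T$ on all pairs with $|x-y|\geq4R$.

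From now on let $(S^i,b^i)$ and $t_i$ be as in Theorem~\ref{thm:avg}, and put $L_k=\E\Ha(S^i_{\lambda_k})$.

\begin{prop}[Averaged hierarchy]\label{prop:hier}
There are a constant $C=C(n,\eta)$ and a hierarchy $\T$ with $|\T_k|\leq CL_k$ for all $k\in\I$ and $d_\T\leq(1+\eta)\E d_{S^i,b^i}$ on $\Cu\times\Cu$.
\end{prop}

Theorem~\ref{thm:avg} follows with $(S,b)=(S_{\T,0},b_{\T,0})$: use \eqref{eq:sublevel} for $\lambda>0$, and let $\lambda\searrow0$ for $\lambda=0$.
We now define $\T$ and postpone the estimate of $d_\T$ to the next subsection. Set
\[
H_1=e^{1/\delta^2},\qquad N_0=2\big(1+64H_1/\delta^2\big)^n,\qquad\theta=\frac{\delta^2}{N_0H_1}\leq\frac12.
\]
As is customary in buy-at-bulk design (see for instance \cite{GP12}), we group the levels so that their costs grow geometrically.
For $m\in\mathbb Z$ we carry out three steps.
\begin{enumerate}
\item Let $E^i_m$ be the union of the sets $S^i_{\lambda_k}$ with $L_k\leq2^m$. These sets are nested, so $\E\Ha(E^i_m)\leq2^m$. Let $\mathcal G^i_m$ be the family given by Lemma~\ref{lem:gap} for $E^i_m$.
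\item Let $\mathcal P_m$ be given by Proposition~\ref{prop:serve} for the families $\bigcup_{m'\leq m}\mathcal G^i_{m'}$.
\item Let $\mathcal Q_m$ arise from $\bigcup_{m'\leq m}\mathcal P_{m'}$ by Lemma~\ref{lem:join} with $A=32H_1$, followed by Lemma~\ref{lem:short} for each member.
\end{enumerate}
Summing geometric series shows that $\E|\mathcal G^i_m|$, $|\mathcal P_m|$ and $|\mathcal Q_m|$ are at most $2^m$ times a constant depending on $n$ and $\delta$.
For $k\in\I$ put $m(k)=\lceil\log_2L_k\rceil$, which is $-\infty$ if $L_k=0$, and
\[
\Y^i_k=\bigcup_{m\leq m(k)}\mathcal G^i_m,\qquad\Z_k=\bigcup_{m\leq m(k)}\mathcal P_m,\qquad\T_k=\bigcup_{m\leq m(k)}\mathcal Q_m.
\]
These families increase with $k$, and $|\T_k|\leq C(n,\eta)L_k$.
For all $k\in\I$ and $R>0$ they have the following properties, which are trivial if $L_k=0$.
\begin{itemize}
\item[(P1)] If the endpoints of an arc $\gamma$ have distance $R$, then $g(\gamma,\Y^i_k[R/2])\leq q\,\Ha(\gamma\setminus S^i_{\lambda_k})$.
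\item[(P2)] If $0\leq r\leq R/32$ and $\Pb[\dist(z,\Y^i_k[R/2])\leq r]\geq\theta$, then $\dist(z,\Z_k[R/4])\leq8r$.
\item[(P3)] Any $u,v\in\Z_k[R/4]$ with $|u-v|\leq8H_1R$ are joined in $\T_k[R/4]$ by a path of length at most $q|u-v|$.
\end{itemize}

\subsection{Travel times in the averaged network}\label{sub:route}

We imitate a trip in the $i$-th network by a trip in $\T$.
The imitation switches to level $k$ near the place where the original first meets $\Y^i_k$, and it leaves this level near the place where the original last does.
This can fail if these places are unusual or far away. We will see that such failures cost little on average.

\begin{proof}[Proof of Proposition~\ref{prop:hier}]
Fix $x\neq y$ with $\E d_{S^i,b^i}(x,y)<\infty$, and put $R=|x-y|$.
Let $\gamma^i$ be any arcs from $x$ to $y$ with $W=\E\int_{\gamma^i}b^i\dHa<\infty$. We have to show that $d_\T(x,y)\leq(1+\eta)W$.
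Write
\[
Y^i_k=\Y^i_k[R/2],\qquad Z_k=\Z_k[R/4],\qquad g^i_k=g(\gamma^i,Y^i_k),\qquad G=\sum_{k\in\I}\lambda_k\,\E g^i_k.
\]
At every point, $b^i$ is at least the sum of $\lambda_k-\lambda_{k-1}=\delta\lambda_k/q$ over the levels with $\lambda_k<b^i$.
Integrating over $\gamma^i$ and using (P1) gives
\begin{equation}\label{eq:G}
\delta G\leq q^2W.
\end{equation}

\underline{Step 1: typical access lengths.}
Let $\rho_k=\min(R,64\,\E g^i_k)$. Both $g^i_k$ and $\rho_k$ are non-increasing in $k$. We claim that
\begin{equation}\label{eq:near}
\rho_k<R\qquad\Longrightarrow\qquad\dist(x,Z_k)\leq\rho_k\ \text{ and }\ \dist(y,Z_k)\leq\rho_k.
\end{equation}
Indeed, Markov's inequality gives $\Pb[g^i_k\leq\rho_k/32]\geq1/2$.
For these $i$ the arc $\gamma^i$, whose length is at least $R$, meets $Y^i_k$ within distance $\rho_k/32$ of $x$ and also within that distance of $y$.
So (P2) applies at both points.

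\underline{Step 2: bad levels are rare.}
We have
\[
\int_1^{H_1}\sum_k\lambda_kH\rho_k\,\Pb[g^i_k>H\rho_k]\,\frac{\mathrm dH}H\leq G
\qquad\text{and}\qquad\int_1^{H_1}\frac{\mathrm dH}H=\frac1{\delta^2}.
\]
Hence we can fix $H\in[1,H_1]$ with
\begin{equation}\label{eq:H}
\sum_k\lambda_kH\rho_k\,\Pb[g^i_k>H\rho_k]\leq\delta^2G.
\end{equation}
Call the level $k$ \emph{bad} for $i$ if
\begin{itemize}
\item[(B1)] $g^i_k>H\rho_k$, or
\item[(B2)] $g^i_k\leq H\rho_k$, the arc $\gamma^i$ meets $Y^i_k$, and one of its two hitting points has distance greater than $\delta^2\rho_k$ from $Z_k$.
\end{itemize}
Otherwise call it \emph{good}.

The probability of (B2) is at most $N_0\theta$.
If $\rho_k=0$, the hitting points are $x$ and $y$, and (B2) is excluded by \eqref{eq:near}.
If $\rho_k>0$, the hitting points in (B2) lie in $\Cu\cap(B(x,H_1\rho_k)\cup B(y,H_1\rho_k))$.
By a volume comparison, this set is covered by at most $N_0$ balls of radius $r=\delta^2\rho_k/32$ with centres in $\Cu$.
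If $Y^i_k$ meets one of these balls with probability at least $\theta$, then by (P2) the whole ball lies within distance $9r\leq\delta^2\rho_k$ of $Z_k$.
So (B2) forces $Y^i_k$ to meet one of the other balls, which proves the bound.

Put $\Delta^i_k=\delta^2\rho_k$ if $k$ is good for $i$, and $\Delta^i_k=H\rho_k$ if it is bad.
From $HN_0\theta\leq\delta^2$, $\rho_k\leq64\,\E g^i_k$ and \eqref{eq:H} we get
\begin{equation}\label{eq:error}
\E\sum_k\lambda_k\Delta^i_k\leq2\delta^2\sum_k\lambda_k\rho_k+\delta^2G\leq129\,\delta^2G.
\end{equation}

\underline{Step 3: transfer points.}
Fix $i$ and drop it from the notation. Let $\ell$ be the length of $\gamma$, and let $h_k=\min(g_k,H\rho_k)$. This sequence is non-increasing, and $h_k=g_k$ at good levels.
We distinguish three kinds of levels.
\begin{itemize}
\item If $k$ is good and $\gamma$ meets $Y_k$, choose $u_k,v_k\in Z_k$ within distance $\Delta_k$ of the first and the last hitting point, respectively.
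\item If $k$ is bad and $\rho_k<R$, use \eqref{eq:near} to choose $u_k,v_k\in Z_k$ within distance $\Delta_k$ of $x$ and $y$, respectively.
\item All other levels are called \emph{final}. At a final level, either $k$ is good and $h_k=\ell$, or $k$ is bad and $\Delta_k=HR$. In both cases $R\leq h_k+\Delta_k$.
\end{itemize}
At every level that is not final we have
\begin{equation}\label{eq:radius}
|x-u_k|+|y-v_k|\leq h_k+2\Delta_k\leq3H\rho_k.
\end{equation}
If $a<\infty$, we add a good level $0$ with $\lambda_0=a$, $Y_0=Z_0=\Cu$, $u_0=x$, $v_0=y$ and $g_0=h_0=\rho_0=\Delta_0=0$.
If $a=\infty$, then $G<\infty$ implies $g_k\to0$ and $\rho_k\to0$ as $k\to\infty$. So no sufficiently high level is final, and $u_k\to x$, $v_k\to y$.

Let $k_*\in\I\cup\{-\infty\}$ be the supremum of the final levels. For $k\in\I$ with $k\geq k_*$ define
\[
w_k=\begin{cases}|u_{k+1}-u_k|+|v_k-v_{k+1}|&\text{if }k>k_*,\\|u_{k+1}-v_{k+1}|&\text{if }k=k_*.\end{cases}
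\]
This is the distance that we will cover at level $k+1$. We claim that
\begin{equation}\label{eq:step}
w_k\leq h_k-h_{k+1}+4(\Delta_k+\Delta_{k+1}).
\end{equation}

Suppose first that $k$ and $k+1$ are both good.
If $k>k_*$, then the hitting times of $Y_k$ lie between those of $Y_{k+1}$, and the two subarcs between corresponding hitting points have total length $g_k-g_{k+1}$.
If $k=k_*$, then the subarc between the two hitting points of $Y_{k+1}$ has length $\ell-g_{k+1}=g_k-g_{k+1}$.
In both cases \eqref{eq:step} follows from the triangle inequality.

Suppose next that one of the two levels is bad.
Then $h_{k+1}\leq H\rho_{k+1}\leq\Delta_k+\Delta_{k+1}$.
By \eqref{eq:radius}, and by $R\leq h_k+\Delta_k$ if $k=k_*$, we have $w_k\leq h_k+h_{k+1}+2(\Delta_k+\Delta_{k+1})$.
These two estimates give \eqref{eq:step}.

The right-hand side of \eqref{eq:step} is non-negative for all $k\in\I$, and $\sum_k\lambda_kh_k<\infty$.
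Summing by parts and using $4(q+1)\leq12$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\geq k_*}\lambda_{k+1}w_k\leq\delta\sum_{k\in\I}\lambda_kg_k+12\sum_{k\in\I}\lambda_k\Delta_k<\infty.
\end{equation}

\underline{Step 4: the route.}
Assume first that $k_*$ is finite. We travel from $x$ to $y$ through the points
\[
\ldots,\ u_{k_*+2},\ u_{k_*+1},\ v_{k_*+1},\ v_{k_*+2},\ \ldots
\]
The points that appear in $w_k$ all lie in $Z_{k+1}$, and by \eqref{eq:radius} they are at most $7H_1R$ apart.
By (P3), the corresponding moves can be made along paths of total length at most $qw_k$ on which $b_{\T,R/4}\leq\lambda_{k+1}$.
For $a<\infty$ and $k=-1$ we use straight segments instead.
By \eqref{eq:sum} the total length is finite, so these paths, together with the points $x$ and $y$, form a Lipschitz path from $x$ to $y$. Thus
\[
d_\T(x,y)\leq q\sum_{k\geq k_*}\lambda_{k+1}w_k.
\]
If $k_*=-\infty$, we descend to an arbitrary level $k$ and cross from $u_k$ to $v_k$ by (P3).
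The crossing costs at most $7qH_1R\lambda_k$, which tends to $0$ as $k\to-\infty$. So the same bound holds.

Now insert \eqref{eq:sum} and average over $i$. By \eqref{eq:error}, \eqref{eq:G} and \eqref{eq:delta},
\[
d_\T(x,y)\leq q\,\delta G\,(1+1548\,\delta)\leq(1+\eta)W.\qedhere
\]
\end{proof}

\section{Network design as conjugate of branched transport}\label{sec:inv}

In this section we fix a transportation cost $\tau$, with its associated $a$ and $\varepsilon$, and we keep the levels $\lambda_k$ and the constant $C$ from Section~\ref{sub:hier}.
For finitely many constraints, Theorem~\ref{thm:inv} will follow from Proposition~\ref{prop:hier} and a separation argument.
To pass to arbitrarily many we need a compactness property, which we establish first.

\subsection{Compactness of hierarchies}

Define the maintenance cost of a hierarchy by
\[
M[\T]=\int_0^\infty\sup\big\{|\T_k|\,\big|\,k\in\I,\ \varepsilon(\lambda_k)>s\big\}\dd s,\qquad\text{with }\sup\emptyset=0.
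\]
If $z\in S_{\T,R}$ and $\varepsilon(b_{\T,R}(z))>s$, then $z\in\T_k[R]$ for some level with $\varepsilon(\lambda_k)>s$; when $b_{\T,R}(z)=0$ this uses the lower semi-continuity of $\varepsilon$.
Since the sets $\T_k[R]$ are nested, the layer cake formula gives
\begin{equation}\label{eq:MT}
M[S_{\T,R},b_{\T,R}]\leq M[\T]\qquad\text{for all }R\geq0.
\end{equation}
Moreover, $\varepsilon(\lambda_k)>s$ implies $\varepsilon(b^i)>s$ on $S^i_{\lambda_k}$. So the hierarchy from Proposition~\ref{prop:hier} satisfies
\begin{equation}\label{eq:MTavg}
M[\T]\leq C\,\E M[S^i,b^i].
\end{equation}

\begin{prop}[Compactness and lower semi-continuity]\label{prop:compact}
For every $B<\infty$ the hierarchies with $M[\T]\leq B$ form a compact subset of $\mathfrak F^\I$.
On this set the functions $\T\mapsto M[\T]$ and $\T\mapsto d_\T(x,y)$, for $x,y\in\Cu$, are lower semi-continuous.
\end{prop}
\begin{proof}
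The space $\mathfrak F^\I$ is compact and metrizable, so consider hierarchies $\T^j\to\T$ with $M[\T^j]\leq B$.
Since $|\T^j_k|\leq B/\varepsilon(\lambda_k)$, Lemma~\ref{lem:limit} applies at each level.
It yields $\T_{k-1}[R]\subset\T_k[R']$ for all $R'\in(0,R)$.
For $R'$ close to $R$ we have $\T_k[R']=\T_k[R]$, so $\T$ is a hierarchy.
The same lemma and Fatou's lemma give $M[\T]\leq\liminf_jM[\T^j]$.

Now let $x\neq y$ and $R=|x-y|/4$, and write $b_j=b_{\T^j,R}$ and $b=b_{\T,R}$.
By \eqref{eq:sublevel} and Lemma~\ref{lem:limit}, we have $b(z)\leq\liminf_jb_j(z_j)$ whenever $z_j\to z$.
Passing to a subsequence, we may assume that $d_{\T^j}(x,y)$ has a finite limit $d$.
Choose arcs $\gamma_j$ from $x$ to $y$ with $\int_{\gamma_j}b_j\dHa\to d$.
For any fixed level $k$ their lengths satisfy $\ell_j\leq|\T^j_k|+\lambda_k^{-1}\int_{\gamma_j}b_j\dHa$, so they are bounded.
Reparameterize the arcs on $[0,1]$ with constant speed.
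Along a further subsequence $\ell_j\to\ell>0$, and $\gamma_j$ converges uniformly to an $\ell$-Lipschitz path $\gamma$. By Fatou's lemma,
\[
d_\T(x,y)\leq\ell\int_0^1b(\gamma(t))\dd t\leq\liminf_j\ell_j\int_0^1b_j(\gamma_j(t))\dd t=d.\qedhere
\]
\end{proof}

\subsection{Inversion of the urban planning formula}

We need the version of \eqref{eq:LSW} for a fixed demand.
Its proof is the Fenchel--Young argument of \cite{LSW22a}, which is short in this finite setting.

\begin{lem}[Urban planning formula for a demand]\label{lem:forward}
Every demand satisfies
\[
\J(\pi)=\inf_{S,b}\Big(\int d_{S,b}\dd\pi+M[S,b]\Big).
\]
The infimum is unchanged if $b$ is required to be lower semi-continuous.
\end{lem}
\begin{proof}
Given paths $\gamma_p$ from $x_p$ to $y_p$, put $\vartheta=\sum_pm_p1_{\gamma_p}$.
For any network we have $\tau(\vartheta)\leq b\vartheta+\varepsilon(b)$ on $S$ and $\tau(\vartheta)\leq a\vartheta$ off $S$. Hence
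\[
\int_\Cu\tau(\vartheta)\dHa\leq\sum_pm_p\int_{\gamma_p}b\dHa+M[S,b].
\]
Equality holds if $S=\bigcup_p\gamma_p$ and $b$ is the right derivative of $\tau$ at $\vartheta$.
This $b$ is lower semi-continuous, because $\vartheta$ is upper semi-continuous and takes finitely many values.
Now take the infimum over paths and networks.
\end{proof}

In particular, for any networks and weights,
\begin{equation}\label{eq:mixed}
\E\int d_{S^i,b^i}\dd\pi\leq D(\pi)\ \text{ for all }\pi\in\Pi\qquad\Longrightarrow\qquad\M^*(D)\leq\E M[S^i,b^i].
\end{equation}
The next proof begins with an approximate converse of \eqref{eq:mixed}.
Producing a convex combination of solutions by duality in this way is a standard device; compare \cite{CV02}.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
The inequality $\M^*(D)\leq\M(D)$ is \eqref{eq:mixed} with $N=1$. For the other statements assume that $B=\M^*(D)<\infty$.

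\underline{Finitely many constraints.}
Let $P\subset\Pi$ be finite and $\sigma\in(0,1]$. We claim that there are networks and weights with
\begin{equation}\label{eq:mix}
\E\int d_{S^i,b^i}\dd\pi<D(\pi)+\sigma\ \text{ for all }\pi\in P,\qquad\E M[S^i,b^i]<B+\sigma.
\end{equation}
Consider the vectors $\big((\int d_{S,b}\dd\pi)_{\pi\in P},M[S,b]\big)$ whose entries are all finite. By Lemma~\ref{lem:forward} there are such vectors.
If the claim fails, their convex hull misses the open orthant described by \eqref{eq:mix}.
Separating the two sets gives $m_\pi\geq0$ and $\beta\geq0$ with $\beta+\sum_\pi m_\pi=1$ such that all these vectors satisfy
\[
\sum_{\pi\in P}m_\pi\int d_{S,b}\dd\pi+\beta M[S,b]\geq\sum_{\pi\in P}m_\pi D(\pi)+\beta B+\sigma.
\]
Replace $m_\pi$ and $\beta$ on the left by strictly larger numbers $m'_\pi$ and $\beta'$. The inequality then holds for all networks.
By the definition of $B$ and Lemma~\ref{lem:forward},
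\[
\sum_{\pi\in P}m'_\pi D(\pi)+\beta'B\geq\beta'\J\Big(\sum_{\pi\in P}\frac{m'_\pi}{\beta'}\pi\Big)\geq\sum_{\pi\in P}m_\pi D(\pi)+\beta B+\sigma.
\]
Letting $m'_\pi\to m_\pi$ and $\beta'\to\beta$ gives a contradiction, which proves \eqref{eq:mix}.

These networks have finite maintenance cost, so they satisfy Assumption~\ref{ass}.
By Proposition~\ref{prop:hier} and \eqref{eq:MTavg}, there is a hierarchy with
\begin{equation}\label{eq:finite}
\int d_\T\dd\pi\leq(1+\eta)(D(\pi)+\sigma)\ \text{ for all }\pi\in P,\qquad M[\T]\leq C(B+\sigma).
\end{equation}

\underline{All constraints.}
By Proposition~\ref{prop:compact}, the hierarchies satisfying \eqref{eq:finite} form a compact set.
As $P$ and $\sigma$ vary, these sets have the finite intersection property.
Hence one hierarchy satisfies $M[\T]\leq CB$ and $\int d_\T\dd\pi\leq(1+\eta)D(\pi)$ for all $\pi\in\Pi$.
By \eqref{eq:MT}, the network $(S_{\T,0},b_{\T,0})$ is as required.
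Under the additional hypothesis we may use $(S_{\T,R_0/4},b_{\T,R_0/4})$ instead, whose friction is lower semi-continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The first inequality follows from Lemma~\ref{lem:forward}.
For the second, assume that $J=\sup_\Pi\J<\infty$ and let $D\equiv J$ on $\Pi$.
By convexity, any $\sum_\pi m_\pi\pi$ equals $s\bar\pi$ with $s=\sum_\pi m_\pi$ and $\bar\pi\in\Pi$.
Since $\J(s\bar\pi)-sJ\leq\max(1,s)J-sJ\leq J$, we have $\M^*(D)\leq J$.
Now apply Theorem~\ref{thm:inv} with $\eta=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Wp}]
For a fixed plan $\pi$, apply Corollary~\ref{cor:minimax} to the convex set of all $w\pi$ with $w\geq0$ and $\|w\|_{L^{p'}(\pi)}\leq1$.
The supremum of $\int d_{S,b}\,w\dd\pi$ over this set is $\|d_{S,b}\|_{L^p(\pi)}$. Then take the infimum over $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:irr}]
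If the network exists, then all costs are finite by \eqref{eq:LSW}.
Conversely, assume that all costs are finite. They are then uniformly bounded.
Otherwise we could choose $\mu_j$ with $\mathcal B(\delta_o,\mu_j)\geq4^j$ and put $\mu=\sum_{j\geq1}2^{-j}\mu_j$, and \eqref{eq:LSW} would give $\mathcal B(\delta_o,\mu)\geq2^{-j}\mathcal B(\delta_o,\mu_j)\geq2^j$ for all $j$.

Let $\Pi$ consist of the demands $\delta_o\otimes\mu$, where $\mu$ is a finitely supported probability measure on $K$.
By \eqref{eq:LSW} and Lemma~\ref{lem:forward} we have $\J(\delta_o\otimes\mu)=\mathcal B(\delta_o,\mu)$, so $J=\sup_\Pi\J<\infty$.
The proof of Corollary~\ref{cor:minimax} provides a network with finite maintenance cost and $d_{S,b}(o,\cdot)\leq2J$ on $K$.
Its friction can be chosen lower semi-continuous because $\dist(o,K)>0$.
\end{proof}

\subsection{Necessity of both losses}

The following examples are set in the plane, and their requirements are tables of travel times.
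In both, the table is met on average by a convex combination of networks.
They therefore apply to Theorem~\ref{thm:avg} as well as to Theorem~\ref{thm:inv}.

\begin{examp}[The travel times must be relaxed]\label{ex:eta}
Let $\tau(m)=\min(m,1)$, so that $a=1$ and $\varepsilon(b)=1-b$ on $[0,1]$.
For $\eta\in(0,\frac14)$ prescribe the travel time $D=1-2\eta$ from $(0,h)$ to $(1,h)$, for all $|h|\leq\frac14$.
The street $[0,1]\times\{0\}$ with $b=0$ costs $1$ and offers these pairs travel times of at most $\frac12$.
Give it the weight $4\eta$, and give the remaining weight to the empty network. Then \eqref{eq:mixed} yields $\M^*(D)\leq4\eta$.

Now let $(S,b)$ meet the requirement $(1+\eta)D<1-\eta$, and assume that $M=M[S,b]\leq1$.
For each $h$ there is an arc $\gamma_h$ from $(0,h)$ to $(1,h)$ with $\int_{\gamma_h}b\dHa<1-\eta$.
Since $b+\varepsilon(b)=1$, it satisfies
\[
\int_{\gamma_h}\varepsilon(b)\dHa>\eta\qquad\text{and}\qquad\Ha(\gamma_h)\leq1+M.
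\]
An arc that deviates by $t$ from the height $h$ has length at least $\sqrt{1+4t^2}$, so $\gamma_h$ deviates by less than $\sqrt M$.
Hence at least $1/(4\sqrt M)$ of these arcs are pairwise disjoint, and $M\geq\eta/(4\sqrt M)$. We conclude that
\[
\M(D)\geq\M((1+\eta)D)\geq(\eta/4)^{2/3}.
\]
Thus $\M$ is not bounded by any multiple of $\M^*$, and necessarily $C(2,\eta)\geq\eta^{-1/3}/11$.
\end{examp}

The second example adapts the familiar observation that a cycle is well approximated by a random spanning tree, but by no fixed one.

\begin{examp}[The budget must be relaxed]\label{ex:C}
Let $\tau(m)=1+m$ for $m>0$. Then $a=\infty$, and $\varepsilon$ equals $\infty$ on $[0,1)$ and $1$ on $[1,\infty)$.
Given $Q\geq1$, choose $N>9Q$ and open intervals $I_1,\ldots,I_N\subset[-\frac12,\frac12]$ of length $\frac1{2N}$ with disjoint closures.
Let $S^i=\partial\Cu\setminus(I_i\times\{-1\})$, $b^i\equiv1$ and $t_i=1/N$.
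On all pairs of points in $F=\bigcap_iS^i$ prescribe $D=\E d_{S^i,b^i}$.
By \eqref{eq:mixed} we have $\M^*(D)\leq8-\frac1{2N}$.

Let $(S,b)$ meet the requirement $QD$ at finite cost.
Then $b\geq1$ holds $\Ha$-almost everywhere, $M[S,b]=\Ha(S)$, and every arc of finite cost lies in $S$ up to a null set.
For the two ends of the $i$-th gap we have $QD\leq9Q/N<1$.
They are therefore joined by an arc of finite cost and length less than $1$, and this arc has length at least $\frac1{2N}$ inside $I_i\times[-1,0)$.
Let $U$ be the union of these $N$ arcs and of arcs of finite cost from a fixed point of $F$ to all points of a countable dense subset of $F$ that includes the ends of the gaps.
Then $U$ is an increasing union of continua and $F\subset\overline U$.
The sets $F$ and $I_i\times[-1,0)$ are pairwise disjoint, so (F3) gives
\[
\Ha(S)\geq\Ha(U)=\Ha(\overline U)\geq\Ha(F)+N\cdot\tfrac1{2N}=8.
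\]
Hence $\M(QD)\geq8>\M^*(D)$.
\end{examp}

Our construction gives a constant $C(n,\eta)$ that grows exponentially in $\eta^{-2}$, far above the lower bound in Example~\ref{ex:eta}.
We do not know the true rate, nor whether the constant can be made independent of $n$ for some fixed $\eta$.

\end{document}
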